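\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Tb}{\bar{\bm{\Theta}}}
\newcommand{\Te}{\widehat{\bm{\Theta}}}
\newcommand{\tb}{\bar{\bm{\theta}}}
\newcommand{\te}{\widehat{\bm{\theta}}}
\newcommand{\Qb}{\bar{\mathbf{Q}}}
\newcommand{\Qe}{\widehat{\mathbf{Q}}}
\newcommand{\qb}{\bar{\mathbf{q}}}
\newcommand{\qe}{\widehat{\mathbf{q}}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{claim}{Claim}
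\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Consistency of Fair Structure Learning in Graphical Models:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint estimation of a sparse graphical model and its fair communities can
succeed for the graph and fail for the communities. The main theorem of
Ataee Tarzanagh, Balzano and Hero states that their FCONCORD estimator is
consistent for both. This paper shows that the theorem is false as stated: in
a Gaussian model satisfying all of its assumptions, every local minimizer
stays a fixed distance from the truth. We then give a short proof of a
corrected theorem, using Bernstein's inequality and three comparisons of
objective values. We obtain the stated graph error and support recovery from
order $q\log p$ samples, for $p$ nodes and $q$ edges, under a modified tuning
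condition. The stated community bound follows under an additional growth
condition or in a restricted range of sample sizes.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Sparse graphical models describe conditional dependence among genes, users of
a social network, or items in a recommender system. The nodes of such graphs
often form communities. When they also carry demographic labels, one may ask
that every community contain each demographic group in its overall
proportion~\cite{CKLV}. Ataee Tarzanagh, Balzano and Hero~\cite{TBH}
introduced an estimator, FCONCORD, that fits a precision matrix and a fair
partition matrix together. Their main result, \cite[Theorem~6]{TBH}, bounds
the error in both matrices and states that no false edge is selected.

The argument in \cite{TBH} follows \cite{PWZZ}. It solves a problem restricted
to the true edges, localizes the solution, and checks the optimality
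conditions of the full problem. This takes six lemmas, two of them imported.
We know of no other proof.

Our goal was a simpler proof of the same statement. That goal cannot be met at
full strength, because the statement is false. We therefore determine where it
fails and prove a corrected version. The paper makes three contributions:
\begin{itemize}
\item \textbf{A Counterexample}: The assumptions of \cite{TBH} do not relate
the communities to the distribution of the data. We give a model in which the
stated error bound holds with probability zero (Theorem~\ref{thm:false}).
\item \textbf{A Short Consistency Proof}: We prove a corrected theorem for
every local minimizer (Theorem~\ref{thm:main}). The proof needs no restricted
problem or dual certificate, and its only outside ingredient is the scalar
Bernstein inequality. Corollary~\ref{cor:orig} lists cases in which it gives
the original conclusions.
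\item \textbf{Necessity of a New Tuning Condition}: A second example shows
that the original tuning condition does not guarantee graph recovery by a
global minimizer, even after it is tightened by a constant factor
(Proposition~\ref{prop:tuning}).
\end{itemize}

Section~\ref{sec:frame} describes the estimator and related work.
Section~\ref{sec:large} states the results, and Section~\ref{sec:conc} lists
what is left open. The proofs are in the Appendix.

\paragraph{Notation.}
Vectors and matrices are bold. We write $\m I$ and $\m J$ for the $p\times p$
identity and all-ones matrices, $\m e_i$ for the coordinate vectors, and
$\m X_i$ for the $i$th column of $\m X$. The norms $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ are entrywise, and $\|\m x\|$ is the Euclidean norm. For
matrices, $\|\m X\|_2$ and $\|\m X\|_\Fr$ are the spectral and Frobenius
norms, and $\ip{\m X}{\m Y}=\tr(\m X^\top\m Y)$. The vector of entries above
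the diagonal of a symmetric matrix $\m X$ is $\m x^o$. If the diagonal is
zero, then $\|\m X\|_1=2\|\m x^o\|_1$ and $\|\m X\|_\Fr=\sqrt2\|\m x^o\|$. For
a pair $f=(i,j)$ with $i<j$, let
$\m E_f=\m e_i\m e_j^\top+\m e_j\m e_i^\top$.

\section{Fair Structure Learning with FCONCORD}\label{sec:frame}

\subsection{Model Framework}

Let $\m y_1,\dots,\m y_n\in\mathbb R^p$ be i.i.d.\ centered vectors with
covariance $\Sg=\Tb^{-1}$, and let $\m S=n^{-1}\sum_k\m y_k\m y_k^\top$. The
edge set $\mc B$ is the support of $\tb^o$. Put $q=|\mc B|\ge1$ and
$\theta_{\min}=\min_{b\in\mc B}|\bar\theta_b|$.

The nodes are divided into communities $\mc C_1,\dots,\mc C_K$, the smallest
of which has size $m$. The partition matrix $\Qb$ has
$\bar q_{ij}=1/|\mc C_k|$ for $i,j\in\mc C_k$ and zeros elsewhere, so it is an
orthogonal projection of rank $K$. There are also $H$ demographic groups. Let
$\m R$ be the $0$--$1$ matrix indicating which nodes share a group. Exact
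fairness is the constraint $\m R(\m I-\m J/p)\m Q=\m 0$, which $\Qb$ is
assumed to satisfy.

The analysis in \cite{TBH} treats both diagonals as known. The logarithmic
term of the pseudo-likelihood is then constant. In the per-sample scaling of
the appendix of \cite{TBH}, FCONCORD minimizes
\begin{equation}\label{eq:obj}
F(\Th,\m Q)=\tfrac12\tr\big(\Th(\m S+\rho_2\m Q)\Th\big)
+\rho_1\|\bm\theta^o\|_1
\end{equation}
over $\mc M\times\mc N$, where $\rho_1>0$, $\rho_2\ge0$, and
\begin{align*}
\mc M&=\{\Th=\Th^\top:\ \theta_{ii}=\bar\theta_{ii}\text{ for all }i\},\\
\mc N&=\{\m Q\succeq\m 0:\ \m 0\le\m Q\le\m J,\ \
\m R(\m I-\m J/p)\m Q=\m 0,\ \ q_{ii}=\bar q_{ii}\text{ for all }i\}.
\end{align*}
A minimizer exists because $\mc N$ is compact and
$F\ge\rho_1\|\bm\theta^o\|_1$. Since $F$ is convex in each argument, every
local minimizer $(\Te,\Qe)$ satisfies
\begin{align}
F(\Te,\Qe)&\le F(\Th,\Qe)&&\text{for all }\Th\in\mc M,\label{eq:optT}\\
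\rho_2\ip{\Te^2}{\Qe-\m Q}&\le0&&\text{for all }\m Q\in\mc N.\label{eq:optQ}
\end{align}
Every $\m Q\in\mc N$ has trace $K$ and satisfies
$0\le q_{ij}\le\sqrt{\bar q_{ii}\bar q_{jj}}$. Summing squares gives
\begin{equation}\label{eq:kappa}
\kappa_1:=\max_{\m Q\in\mc N,\,i}\|\m Q_i\|\le\sqrt{K/m},\qquad
\kappa_2:=\max_{\m Q\in\mc N}\|\m Q\|_\Fr\le K,\qquad
\max_{\m Q\in\mc N}\|\m Q-\Qb\|_\Fr\le K.
\end{equation}

\subsection{Related Work}

\paragraph{Pseudo-likelihood estimation.}
The closest earlier analysis is that of Peng et al.~\cite{PWZZ}. It assumes
$q=o(\sqrt{n/\log n})$ and, to exclude false edges, a penalty of larger order
than $\sqrt{q\log n/n}$. It was adapted to CONCORD in \cite{KOR}, and to
CONCORD with a ridge penalty in \cite{AKOR}. Lee et al.~\cite{ACCORD} prove
finite-sample bounds for an asymmetric variant. They also observe that CONCORD
with a free diagonal is generally inconsistent. None of these works estimates
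a partition.

\paragraph{Proof techniques.}
Our tools are known. The first comparison is the basic inequality for the
Lasso, as in \cite{BRT}. The second uses the residuals of inactive variables
regressed on active ones, which are standard in work on the irrepresentable
condition \cite{ZY,Wai,vdGB}. The third is the usual stability argument under
quadratic growth \cite{BS}. The lower bound on $\m S$ in Lemma~\ref{lem:conc}
is Oliveira's transfer argument \cite[Lemma~5.1]{Oli}, based on Maurey's
empirical method; see also \cite{RZ}. We include its proof. To keep the sample
size linear in $q$ for support recovery, we use the fact that a lower bound on
$\theta_{\min}$ also bounds the degrees of the graph.

\paragraph{Fairness.}
Proportional representation in clusters goes back to \cite{CKLV}, and it is
imposed as a linear constraint in \cite{KSAM}. Other notions of fairness for
graphical models are studied in \cite{NRBMS,ZTHLS}.

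\section{Large Sample Properties of FCONCORD}\label{sec:large}

\subsection{Assumptions and the Original Statement}

The population Hessian of the loss has entries
$\bar H_{f,g}=\tr(\m E_f\Sg\m E_g)$. For $f\in\mc B^c$, define
\[
\m a_f=\bar{\m H}_{\mc B,\mc B}^{-1}\bar{\m H}_{\mc B,f},\qquad
M_1=\max_{f\in\mc B^c}\|\m a_f\|_1,\qquad
M_2=\max_{f\in\mc B^c}\|\m a_f\|,
\]
where an empty maximum is zero. For $\alpha=1,2$, let
$\|X\|_{\psi_\alpha}=\sup_{k\ge1}k^{-1/\alpha}(\mathbb E|X|^k)^{1/k}$. The
conditions of \cite{TBH} are the following.

\medskip\noindent\textbf{Assumption A}
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $\|\m u^\top\m y_1\|_{\psi_2}\le\tau\|\Sg^{1/2}\m u\|$ for all
$\m u\in\mathbb R^p$.
\item The eigenvalues of $\Tb$ lie in $(\tau_1,\tau_2)$, where $\tau_1>0$.
\item $\|\Qb\|_2<\tau_3$.
\item $K\le p-H+1$.
\item $|\m a_f^\top\sign(\tb^o_{\mc B})|\le1-\delta$ for all $f\in\mc B^c$,
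where $\delta\in(0,1]$.
\end{enumerate}
Let $M\ge M_2$ be a constant, and put $\Psi=(p-H+1)\big((p-H+1)/K-1\big)$.

\begin{claim}[{\cite[Theorem 6, Section 3.1.1]{TBH}}]
Assume (A1)--(A5). Let $p$ be at most polynomial in $n$, and let $n$ be at
least of order $q\log p$. Let $\rho_1=O(\sqrt{\log p/n})$,
$\rho_2=O(\sqrt{\log(p-H+1)/n})$, and
\begin{equation}\label{eq:oldtune}
(1+M)\tau_2\tau_3\,\rho_2\le\delta\rho_1.
\end{equation}
Then there are constants $C,D$ such that, for each $\eta>0$, with probability
$1-O(p^{-\eta})$ some minimizer satisfies
\begin{gather}
\max\big(\|\te^o-\tb^o\|,\|\qe^o-\qb^o\|\big)
\le\max\big(C\rho_1\sqrt q,\ D\rho_2\sqrt\Psi\big),\tag{C1}\label{C1}\\
\theta_{\min}\ge2C\rho_1\sqrt q\quad\Longrightarrow\quad
\te^o_{\mc B^c}=\m 0.\tag{C2}\label{C2}
\end{gather}
\end{claim}

In \cite{TBH} the minimum in \eqref{C2} is printed without absolute values.
The form above implies the printed one. For positive results, we read the
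conditions on $n$ and $\rho_1$ in the usual way, with $n/(q\log p)$ and
$\rho_1\sqrt{n/\log p}$ bounded below by large constants. The proof in
\cite{TBH} also uses a lower bound on $\rho_1$. The next theorem does not
depend on either reading.

\subsection{Failure of the Community Bound}

\begin{thm}\label{thm:false}
Let $K\ge2$ be even, let $m$ be a positive multiple of $4$, and let $p=Km$ and
$H=2$. There is a Gaussian model with $K$ fair communities of size $m$ and
$q=p/2$ edges, all inside communities, with the following properties.
Assumptions (A1)--(A5) hold with an absolute constant $\tau$ and
\begin{equation}\label{eq:consts}
\tau_1=1/3,\qquad\tau_2=\tau_3=2,\qquad\delta=1,\qquad M_1=M_2=0.
\end{equation}
For every sample and all $\rho_1,\rho_2>0$, every local minimizer of
\eqref{eq:obj} satisfies
\[
\max\big(\|\te^o-\tb^o\|,\|\qe^o-\qb^o\|\big)>1/12.
\]
\end{thm}

Take $n=p^3$, $\rho_1=c\sqrt{\log p/n}$ and $\rho_2=c'\rho_1$, with any $c>0$
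and $0<c'\le1/4$. All hypotheses of the Claim hold with $M=0$. The right side
of \eqref{C1} is $O(\sqrt{pm\log p/n})$, which tends to zero. Hence \eqref{C1}
has probability zero for large $p$. Allowing $C$ and $D$ to be arbitrary
functions of $(\Tb,\Qb)$ does not help, since for each $p$ we may take $n$
larger still.

\begin{rem}
The error in \cite{TBH} occurs in the proof of Lemma~12, where an increment of
the objective is written as $I_1+I_2+I_3$. At zero perturbation the increment,
$I_1$ and $I_2$ all vanish, but $I_3=\rho_2\tr(\Tb^2\m S)>0$. This extra
positive term is then used to dominate all terms involving $\m Q$.
\end{rem}

\begin{rem}
The main text of \cite{TBH} also uses the normalization $q_{ii}=1$, which
corresponds to $0$--$1$ partition matrices. In our example this multiplies
$\mc N$ and $\Qb$ by $m$. That amounts to rescaling $\rho_2$ and only
increases distances, so the lower bound persists. For $m=4$, (A3) then holds
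with $\tau_3=5$.
\end{rem}

\subsection{Consistency of Graph and Community Estimation}

For community recovery we add a condition relating $\Qb$ to $\Tb$.

\medskip\noindent\textbf{Assumption B.} There is $\gamma>0$ such that
$\ip{\Tb^2}{\m Q-\Qb}\ge\gamma\|\m Q-\Qb\|_\Fr^2$ for all $\m Q\in\mc N$.
\medskip

When $\rho_2>0$, this inequality with $\gamma=0$ is necessary for consistency.
If it fails at some $\m Q$, then by continuity \eqref{eq:optQ} fails on a
neighborhood of $(\Tb,\Qb)$ that does not depend on the data.

Assumption~B holds if the off-diagonal entries of $\Tb^2$ are at most
$-\gamma/m$ within communities and at least $\gamma/m$ between them. Indeed,
$q_{ij}-\bar q_{ij}$ lies in $[-1/m,0]$ in the first case and in $[0,1/m]$ in
the second. For two equal communities with label vector
$\m x\in\{\pm1\}^p$, the matrix $\Tb=\m I-\m x\m x^\top/(2p)$ is an example
with $\gamma=3/8$.

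\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $\eta>0$. There is a constant
$c_0=c_0(\tau,\tau_1,\tau_2,\eta)$ with the following property. Put
$\lambda=c_0\sqrt{\log p/n}$ and $C=8\tau_2\sqrt{\tau_2/\tau_1}$, and suppose
that $n\ge c_0q\log p$ and $\rho_1\ge8\lambda$. With probability at least
$1-8p^{-\eta}$, every local minimizer of \eqref{eq:obj} satisfies the
following.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $8\tau_2\kappa_1\rho_2\le\rho_1$, then
$\|\te^o-\tb^o\|\le8\tau_2\rho_1\sqrt q$.
\item If $\tau_2\rho_2\le\rho_1$, then
$\|\te^o-\tb^o\|\le\max(8\tau_2\rho_1\sqrt q,\,2\tau_2K)$ and
$\|\qe^o-\qb^o\|\le K$.
\item Let $r=1$, or let $r=2$ and the data be Gaussian. If (A5) holds,
$\theta_{\min}\ge2C\rho_1\sqrt q$, and
\begin{equation}\label{eq:tune}
8(1+M_r)\max(\lambda,\ \tau_2\kappa_r\rho_2)\le\delta\rho_1,
\end{equation}
then $\sign(\te^o)=\sign(\tb^o)$.
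\item If Assumption~B holds and
$0<8\tau_2\kappa_1\rho_2\le\rho_1\le q^{-1/2}$, then
$\|\qe^o-\qb^o\|\le112\,\tau_2^2\gamma^{-1}\rho_1\sqrt q$.
\end{enumerate}
\end{thm}

The theorem does not require $p$ to be polynomial in $n$. The condition on
$\rho_2$ in \eqref{eq:tune} has the form of \eqref{eq:oldtune}, with
$8\kappa_r$ in place of $\tau_3$. Thus the size of $\Qb$ is replaced by the
size of the matrices that the estimator may choose. In terms of the original
hypotheses we obtain the following.

\begin{cor}\label{cor:orig}
Assume (A1)--(A5), \eqref{eq:oldtune}, $n\ge c_0q\log p$ and
$\delta\rho_1\ge8(1+M)\lambda$. With probability at least $1-8p^{-\eta}$,
every local minimizer satisfies:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item \eqref{C1} with $D=D_0\max(1,2\tau_2)$, if $K\le D_0\rho_2\sqrt\Psi$;
\item \eqref{C1} with $D=0$ and $C$ increased to at least
$112\tau_2^2/\gamma$, if Assumption~B holds, $\tau_3\ge8\sqrt{K/m}$,
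$\rho_2>0$ and $\rho_1\sqrt q\le1$;
\item \eqref{C2}, if the data are Gaussian and $\tau_3\ge8K$;
\item \eqref{C2}, if $M\ge M_1$ and $\tau_3\ge8\sqrt{K/m}$.
\end{enumerate}
\end{cor}

Since $\tau_3>1$, the condition $\tau_3\ge8\sqrt{K/m}$ is automatic when
$m\ge64K$.

Suppose that $K$ and $H$ are fixed and both penalties have order
$\sqrt{\log p/n}$. Then $\tau_3=8K$ is an admissible constant in (A3), and the
condition in (a) becomes $n=O(p^2\log p)$. In that range, with this $\tau_3$,
both conclusions of the Claim hold for Gaussian data. The range cannot be
extended, because the model of Theorem~\ref{thm:false} violates \eqref{C1}
whenever $n/(p^2\log p)\to\infty$. Note, however, that the radius in (a) is at
least the diameter of $\mc N$. Only (b) gives information about the
communities.

Finally, the factor $\kappa_r$ in \eqref{eq:tune} cannot be replaced by a
constant multiple of $\tau_3$.

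\begin{prop}\label{prop:tuning}
For each $p\ge258$ there are a number $\zeta_p>0$ and a Gaussian model with
$H=1$, $K=p$ and $\kappa_1=\sqrt p$ that satisfies (A1)--(A5) with the
constants \eqref{eq:consts} and has the following property. Suppose that
$n\ge c_0q\log p$, $\rho_1\ge8\lambda$ and $\rho_2>16\rho_1/\sqrt{p-2}$. Then,
with probability at least $1-8p^{-\eta}$, no global minimizer has both
$\|\te^o-\tb^o\|\le\zeta_p$ and $\te^o_{\mc B^c}=\m 0$.
\end{prop}

For large $n$ and $\rho_1=8\lambda$, Theorem~\ref{thm:main} gives both
properties in this model when $\rho_2\le\rho_1/(16\sqrt p)$. The condition on
$\rho_2$ with $r=1$ is therefore sharp here up to an absolute constant.

\section{Conclusion}\label{sec:conc}

The consistency theorem for FCONCORD is false as stated. A corrected version
follows from one concentration lemma and three comparisons of objective
values. One case of support recovery remains undecided here. For non-Gaussian
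data we use $M_1$, which is at most $\sqrt q\,M_2$, and we do not know whether
$M_2$ suffices when $\rho_1$ has order $\sqrt{\log p/n}$. We also do not know
whether the factor $\kappa_2$ is optimal. The Ising and $K$-means results of
\cite{TBH} are not treated in this paper.

\appendix
\section*{Appendix}
The proofs are arranged in three parts:
\begin{itemize}
\item Appendix~\ref{app:pre} proves the concentration lemma.
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:orig}.
\item Appendix~\ref{app:counter} proves Theorem~\ref{thm:false} and
Proposition~\ref{prop:tuning}.
\end{itemize}

\section{Preliminaries}\label{app:pre}

On symmetric matrices, $\tr(\m X\Sg\m Y)$ is an inner product. By (A2),
\begin{equation}\label{eq:equiv}
\|\m X\|_\Fr^2/\tau_2\le\tr(\m X\Sg\m X)\le\|\m X\|_\Fr^2/\tau_1.
\end{equation}
Let $\mc L$ be the span of $\{\m E_b:b\in\mc B\}$. For $f\in\mc B^c$, put
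$\m U^f=\m E_f-\sum_{b\in\mc B}(\m a_f)_b\m E_b$. By the definition of
$\m a_f$,
\begin{equation}\label{eq:U}
\tr(\m U^f\Sg\m X)=0\ \ \text{for }\m X\in\mc L,\qquad
\|\m U^f\|_1\le2(1+M_1),\qquad
\|\m U^f\|_\Fr\le\sqrt2(1+M_2).
\end{equation}
Note also that $M_2\le M_1$ and $\kappa_1\le\kappa_2$.

We use Bernstein's inequality in the following form
\cite[Theorem~2.8.2]{Ver}. If the $Z_k$ are independent and centered with
$\|Z_k\|_{\psi_1}\le\beta$, then for all weights $\m w\ne\m 0$ and all $x>0$,
\[
\mathbb P\Big(\Big|\sum_kw_kZ_k\Big|>\beta x\Big)
\le2\exp\Big(-c_1\min\Big(\frac{x^2}{\|\m w\|^2},
\frac{x}{\|\m w\|_\infty}\Big)\Big),
\]
where $c_1>0$ is an absolute constant.

\begin{lem}\label{lem:conc}
Assume (A1) and (A2). If $c_0=c_0(\tau,\tau_1,\tau_2,\eta)$ is large enough
and $n\ge c_0q\log p$, then with probability at least $1-8p^{-\eta}$ the
following hold for all $f\in\mc B^c$, $i\le p$ and $\m v\in\mathbb R^p$:
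\begin{enumerate}[label=\textnormal{(L\arabic*)},leftmargin=*]
\item $\|\m S\Tb-\m I\|_\infty\le\lambda$;
\item $\|(\m S-\Sg)\m U^f_i\|_\infty\le(\lambda/\tau_2)\|\m U^f_i\|$;
\item $|\tr(\m U^f\m S\Tb)|\le2(1+M_r)\lambda$ for $r=1$, and also for $r=2$
if the data are Gaussian;
\item $\m v^\top\m S\m v\ge
\frac1{2\tau_2}\big(\|\m v\|^2-\frac1{32q}\|\m v\|_1^2\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Cauchy--Schwarz, $\|XY\|_{\psi_1}\le2\|X\|_{\psi_2}\|Y\|_{\psi_2}$, and
centering at most doubles this norm. Hence (A1) and Bernstein's inequality
give $c=c(\tau)>0$ such that, for fixed $\m u,\m v$ and $0<t\le1$,
\begin{equation}\label{eq:bern}
\mathbb P\big(|\m u^\top(\m S-\Sg)\m v|
>t\|\Sg^{1/2}\m u\|\,\|\Sg^{1/2}\m v\|\big)\le2e^{-cnt^2}.
\end{equation}
For Gaussian data and a fixed matrix $\m X$, let $\mu_i$ be the eigenvalues of
the symmetric part of $\Sg^{1/2}\m X\Sg^{1/2}$. Then $\tr(\m X(\m S-\Sg))$ has
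the law of $n^{-1}\sum_{k,i}\mu_i(g_{ki}^2-1)$, with independent standard
normal $g_{ki}$. After decreasing $c$ if necessary, we get
\begin{equation}\label{eq:gauss}
\mathbb P\big(|\tr(\m X(\m S-\Sg))|
>t\|\Sg^{1/2}\m X\Sg^{1/2}\|_\Fr\big)\le2e^{-cnt^2}.
\end{equation}

Take $t^2=(\eta+4)\log p/(cn)$. For large $c_0$ we have $t\le1$ and
$t\tau_2/\tau_1\le\lambda$. Applying \eqref{eq:bern} to the pairs
$(\m e_j,\Tb_i)$ gives (L1), and applying it to $(\m e_j,\m U^f_i)$ gives
(L2). Since $\tr\m U^f=0$, (L1) and \eqref{eq:U} imply (L3) for $r=1$. For
$r=2$, apply \eqref{eq:gauss} to $\m X=\Tb\m U^f$. This matrix satisfies
$\tr(\m X\Sg)=0$ and
$\|\Sg^{1/2}\m X\Sg^{1/2}\|_\Fr\le\sqrt{\tau_2/\tau_1}\,\|\m U^f\|_\Fr$. We
have excluded at most $3p^4$ events, of total probability at most
$6p^{-\eta}$.

For (L4), let $s=1+\lceil64q\tau_2/\tau_1\rceil$ and $\m G=\m S-\Sg/2$. There
are at most $(2p)^s$ vectors $\m w$ that are sums of $s$ signed coordinate
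vectors. By \eqref{eq:bern} with $t=1/2$, all of them satisfy
$0\le\m w^\top\m G\m w\le\m w^\top\Sg\m w$, except with probability
$2(2p)^se^{-cn/4}$. This is at most $2p^{-\eta}$ for large $c_0$. Taking
$\m w=s\m e_i$ shows that $G_{ii}\le1/\tau_1$.

Now fix such a sample and a vector with $\|\m v\|_1=1$. Let $\m w$ be the sum
of $s$ independent vectors, each equal to $\sign(v_i)\m e_i$ with probability
$|v_i|$. Averaging over $\m w$ gives
\[
0\le\mathbb E\,\m w^\top\m G\m w\le s(s-1)\,\m v^\top\m G\m v+s/\tau_1.
\]
Thus $\m v^\top\m G\m v\ge-1/(64q\tau_2)$, and (L4) follows from (A2) and
homogeneity.
\end{proof}

\section{Consistency of FCONCORD}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:conc}. Let $\De=\Te-\Tb$, which has zero
diagonal, and let $\m d=\te^o-\tb^o$.

\paragraph{Parts (i) and (ii): comparison with the true graph.}
We have $\|\te^o\|_1-\|\tb^o\|_1\ge\|\m d\|_1-2\|\m d_{\mc B}\|_1$ and
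$\|\m d_{\mc B}\|_1\le\sqrt q\|\m d\|$. By (L1),
$|\tr(\De\m S\Tb)|\le2\lambda\|\m d\|_1\le\rho_1\|\m d\|_1/4$. So
\eqref{eq:optT} with $\Th=\Tb$ gives
\begin{equation}\label{eq:basic}
\tfrac12\tr(\De\m S\De)+\tfrac34\rho_1\|\m d\|_1\le2\rho_1\sqrt q\|\m d\|+T,
\qquad T:=\tfrac12\rho_2\ip{\Qe}{\Tb^2-\Te^2}.
\end{equation}
Suppose first that $T\le\rho_1\|\m d\|_1/4$. Then
$\|\m d\|_1\le4\sqrt q\|\m d\|$. Since $\|\De_i\|_1\le\|\m d\|_1$ for each
$i$, we get $\sum_i\|\De_i\|_1^2\le2\|\m d\|_1^2\le32q\|\m d\|^2$. Summing
(L4) over the columns of $\De$ yields
$\tr(\De\m S\De)\ge\|\m d\|^2/(2\tau_2)$. Now \eqref{eq:basic} gives
$\|\m d\|\le8\tau_2\rho_1\sqrt q$.

Under the hypothesis of (i) this case always occurs. Indeed,
$\Qe\succeq\m 0$ and $\|\Qe\Tb\|_\infty\le\kappa_1\tau_2$, so
\[
T\le-\rho_2\tr(\De\Qe\Tb)\le2\rho_2\kappa_1\tau_2\|\m d\|_1
\le\rho_1\|\m d\|_1/4.
\]
Under the hypothesis of (ii), the remaining case gives
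$\|\m d\|\le\|\m d\|_1<4T/\rho_1\le2\tau_2K$, because
$T\le\rho_2\tau_2^2K/2$. The bound on $\qe^o$ in (ii) follows from
\eqref{eq:kappa}.

\paragraph{Part (iii): comparison with a projection onto the true edges.}
Put
\[
\m U=\sum_{f\in\mc B^c}\widehat\theta_f\,\m U^f,\qquad
\De'=\De-\m U,\qquad \Th'=\Tb+\De'=\Te-\m U.
\]
Then $\De'\in\mc L$, so $\Th'\in\mc M$ and $\tr(\m U\Sg\De')=0$. Hence
$\tr(\De'\Sg\De')\le\tr(\De\Sg\De)$. Condition \eqref{eq:tune} implies the
hypothesis of (i), so \eqref{eq:equiv} gives
\begin{equation}\label{eq:small}
\|\De'\|_\Fr\le\sqrt{\tau_2/\tau_1}\,\|\De\|_\Fr
\le\sqrt2\,C\rho_1\sqrt q\le\theta_{\min}/\sqrt2.
\end{equation}
Therefore $\Th'$ has the same signs as $\Tb$. Also $\|\Th'\|_2\le2\tau_2$,
since $\theta_{\min}\le\tau_2$. It remains to show that $\m U=\m 0$.

We first compare the penalties. With $\m z=\sign(\tb^o_{\mc B})$,
\[
\|\te^o_{\mc B}\|_1\ge\m z^\top\te^o_{\mc B}
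=\|(\bm\theta')^o\|_1-\sum_{f\in\mc B^c}\widehat\theta_f\,\m z^\top\m a_f.
\]
By (A5), it follows that
\begin{equation}\label{eq:pen}
\|\te^o\|_1-\|(\bm\theta')^o\|_1\ge\delta\|\te^o_{\mc B^c}\|_1.
\end{equation}

Next we compare the quadratic terms. Let $\m W=\m S+\rho_2\Qe\succeq\m 0$. By
\eqref{eq:U},
\begin{equation}\label{eq:three}
\tr(\m U^f\m W\Th')=\tr(\m U^f\m S\Tb)+\tr\big(\m U^f(\m S-\Sg)\De'\big)
+\rho_2\tr(\m U^f\Qe\Th').
\end{equation}
We bound the three terms in absolute value. The first is at most
$2(1+M_r)\lambda$ by (L3).

For the second, $\|\Tb_i\|\le\tau_2$ shows that each node has at most
$\tau_2^2/\theta_{\min}^2$ neighbors. Thus
$\|\De'_i\|_1\le(\tau_2/\theta_{\min})\|\De'_i\|$. By (L2), \eqref{eq:U} and
\eqref{eq:small}, the second term is at most
\[
\frac{\lambda}{\tau_2}\sum_i\|\m U^f_i\|\,\|\De'_i\|_1
\le\frac{\lambda}{\theta_{\min}}\|\m U^f\|_\Fr\|\De'\|_\Fr
\le(1+M_r)\lambda.
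\]

For the third, $|\tr(\m U^f\Qe\Th')|$ is bounded both by
$\|\m U^f\|_1\kappa_1\|\Th'\|_2$ and by $\|\m U^f\|_\Fr\kappa_2\|\Th'\|_2$. So
the third term is at most $4(1+M_r)\tau_2\kappa_r\rho_2$.

By \eqref{eq:tune}, these three bounds sum to at most $7\delta\rho_1/8$.
Combining this with \eqref{eq:optT}, \eqref{eq:pen} and
$\tr(\m U\m W\m U)\ge0$, we obtain
\[
0\ge F(\Te,\Qe)-F(\Th',\Qe)
\ge\tr(\m U\m W\Th')+\delta\rho_1\|\te^o_{\mc B^c}\|_1
\ge\tfrac18\delta\rho_1\|\te^o_{\mc B^c}\|_1.
\]
Hence $\m U=\m 0$ and $\Te=\Th'$.

\paragraph{Part (iv): comparison with the true partition.}
By (i) and $\rho_1\sqrt q\le1$, we have $\|\De\|_2\le12\tau_2$. Therefore
$\|\Te^2-\Tb^2\|_\Fr\le(2\tau_2+\|\De\|_2)\|\De\|_\Fr\le14\tau_2\|\De\|_\Fr$.
Assumption~B and \eqref{eq:optQ} with $\m Q=\Qb$ give
\[
\gamma\|\Qe-\Qb\|_\Fr^2\le\ip{\Tb^2-\Te^2}{\Qe-\Qb}
\le14\tau_2\|\De\|_\Fr\|\Qe-\Qb\|_\Fr.
\]
Thus $\|\qe^o-\qb^o\|\le14\tau_2\|\m d\|/\gamma$, and (i) gives the stated
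bound. \qed

\subsection{Proof of Corollary~\ref{cor:orig}}

Condition \eqref{eq:oldtune} implies $\tau_2\tau_3\rho_2\le\rho_1$, and
$\tau_3>1$. So (a) follows from part (ii) of Theorem~\ref{thm:main}. By
\eqref{eq:kappa}, (b) follows from parts (i) and (iv). In (c) and (d) we have
$M\ge M_r$ and $\tau_3\ge8\kappa_r$, with $r=2$ and $r=1$ respectively. Hence
\eqref{eq:tune} holds and part (iii) applies. \qed

\section{Counterexamples}\label{app:counter}

Both examples are Gaussian, so (A1) holds with an absolute constant. In both,
the graph is a disjoint union of cliques, and $\Sg$ is block diagonal along
them. For $b\in\mc B$, the matrix $\Sg\m E_b$ is supported in one diagonal
block, whereas each $f\in\mc B^c$ joins two different blocks. Thus
$\bar H_{f,b}=0$. It follows that $\m a_f=\m 0$, that $\m U^f=\m E_f$, and
that (A5) holds with $\delta=1$. Assumptions (A3) and (A4) are immediate.

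\subsection{Proof of Theorem~\ref{thm:false}}

Label the nodes by
\[
(\ell,x,y,z)\in\{1,\dots,K/2\}\times\{0,1\}^2\times\{1,\dots,m/2\}.
\]
The demographic group of a node is the parity of $z$. Let $\Qb$ be the
partition by $(\ell,x)$, and let $\m Q'$ be the partition by $(\ell,y)$. Both
are fair and have $K$ classes of size $m$, so both lie in $\mc N$. Let $\m P$
be the permutation matrix that flips $y$, and set
\[
\Tb=\m I+\tfrac12\m P,\qquad\text{so that}\qquad\Tb^2=\tfrac54\m I+\m P.
\]
The graph is a perfect matching inside the true communities. The eigenvalues
of $\Tb$ are $1/2$ and $3/2$, which gives (A2).

Suppose that a local minimizer has both errors at most $1/12$. Then
$\|\Te-\Tb\|_\Fr$ and $\|\Qe-\Qb\|_\Fr$ are at most $\sqrt2/12<1/8$. Since
$\m P\Qb=\Qb$, the range of the orthogonal projection $(\m I+\m P)/2$ contains
that of $\Qb$. Hence $\m P\succeq2\Qb-\m I$. Moreover, $\ip{\m P}{\m Q'}=0$
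and $\tr\Qe=\tr\m Q'=\|\Qb\|_\Fr^2=K$. Therefore
\[
\ip{\Tb^2}{\Qe-\m Q'}=\ip{\m P}{\Qe}
\ge K+2\ip{\Qb}{\Qe-\Qb}\ge K-\tfrac14\sqrt K.
\]
We also have
$\|\Te^2-\Tb^2\|_2\le2\cdot\frac32\cdot\frac18+\frac1{64}=\frac{25}{64}$. As
$\Qe$ and $\m Q'$ are positive semidefinite with trace $K\ge2$,
\[
\ip{\Te^2}{\Qe-\m Q'}\ge K-\tfrac14\sqrt K-\tfrac{25}{32}K
=\tfrac1{32}\big(7K-8\sqrt K\big)>0.
\]
This contradicts \eqref{eq:optQ}. \qed

\subsection{Proof of Proposition~\ref{prop:tuning}}

Here $\Qb=\m I$ and the fairness constraint is vacuous. So $\m J\in\mc N$ and
$\kappa_1=\sqrt p$. Let $N=p-2\ge256$, and define
\[
\m u=\tfrac1{\sqrt2}\big(1,N^{-1/2},\dots,N^{-1/2},0\big)^\top,\qquad
\Tb=\m I-\tfrac12\m u\m u^\top.
\]
Then $\|\m u\|=1$, the eigenvalues of $\Tb$ are $1/2$ and $1$, and
$\Tb^2=\m I-\frac34\m u\m u^\top$. The graph is a clique on the first $p-1$
nodes together with an isolated node. Keep the notation $\De$ and $\m d$ of
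Appendix~\ref{app:main}. By continuity, choose $\zeta_p$ so that
$\|\m d\|\le\zeta_p$ implies $\|\m d\|_1\le1/4$ and $(\Te^2)_b<0$ for all
$b\in\mc B$.

Work on the event of Lemma~\ref{lem:conc}, and suppose that a global minimizer
has $\|\m d\|\le\zeta_p$ and $\te^o_{\mc B^c}=\m 0$. All off-diagonal entries
of $\Te^2$ are then nonpositive. Since $\Qe\le\m J$ entrywise, $(\Te,\m J)$ is
also a global minimizer. Optimality in the coordinate $f=(1,p)$ requires
\[
\big|\tr\big(\m E_f(\m S+\rho_2\m J)\Te\big)\big|\le\rho_1.
\]
As $\De\in\mc L$ and $\m U^f=\m E_f$, we obtain from \eqref{eq:U}, (L2) and
(L3) that
$|\tr(\m E_f\m S\Te)|\le2\lambda+(\lambda/\tau_2)\|\De\|_1\le\rho_1$. Thus
$\rho_2|\tr(\m E_f\m J\Te)|\le2\rho_1$. On the other hand, this trace is the
sum of the entries in rows $1$ and $p$ of $\Te$, so
\[
\tr(\m E_f\m J\Te)\le\Big(1-\frac{1+\sqrt N}4+\frac14\Big)+1
=2-\frac{\sqrt N}4\le-\frac{\sqrt N}8.
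\]
Hence $\rho_2\le16\rho_1/\sqrt N$, contrary to the hypothesis. \qed

\end{document}
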